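# Storage Limits on the R-Linear Rate of Derivative-Free Methods for Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen gave an R-linearly convergent derivative-free method for the strongly monotone symmetric cone complementarity problem (SCCP) that carries only the iterate and a few scalars between iterations. We ask how fast a method can be if it carries the iterate and $M$ numbers, on Lipschitz problems of dimension $n$ and condition number $\kappa\ge2$.

Our first result concerns methods whose update near an interior solution is, to first order, a homogeneous Lipschitz function of the current function value and the stored numbers. If $M=o(n)$ and all constants are independent of $n$, the best R-linear factor is exactly $\sqrt{1-\kappa^{-2}}$, whatever the search directions and the line search.

Our second result concerns smooth update rules that are fixed in advance, possibly at random, and whose mean-square estimate has a bounded prefactor from every starting index. For these rules and $1\le M\le n$, the optimal number of evaluations per digit on affine problems is $\min\{\kappa^2,\kappa\sqrt{n/M}\}$, up to a factor $O(\log(n\kappa))$.

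**Key words:** Symmetric cone complementarity problem, derivative-free methods, R-linear convergence, lower bound, limited storage.

## 1 Introduction

Consider a Euclidean Jordan algebra $\mathbb V$ of dimension $n$, with unit element $e$ and cone of squares $\mathcal K$ [7]. For a mapping $F:\mathbb V\to\mathbb V$, the SCCP asks for a point $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0. \tag{1}$$

We take $F$ to be strongly monotone and Lipschitz continuous. We scale it so that the Lipschitz constant is $1$ and the modulus is $\mu=1/\kappa$.

Extending a method of Mangasarian and Solodov [10], Pan and Chen [13] solve (1) by a nonmonotone line search along

$$d(\zeta)=-\theta\nabla_x\psi_\alpha(\zeta,F(\zeta))-(1-\theta)\nabla_y\psi_\alpha(\zeta,F(\zeta)), \tag{2}$$

where $\alpha>1$ and

$$\psi_\alpha(x,y)=\langle x,y\rangle+\frac1{2\alpha}\big\{\|(x-\alpha y)_+\|^2-\|x\|^2+\|(y-\alpha x)_+\|^2-\|y\|^2\big\}$$

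is the implicit Lagrangian. They prove R-linear convergence for small $\theta$ and smooth $F$, and point to low storage as a merit of the method. They also propose studying the rates obtainable from other merit functions. We determine how much can be gained by changing the merit function, the direction or the line search while keeping the storage low.

The benchmark is the classical projection method

$$\zeta^{k+1}=(\zeta^k-\mu F(\zeta^k))_+, \tag{3}$$

which contracts distances by the factor $\omega:=\sqrt{1-\kappa^{-2}}$. It is a step of length $\alpha/(\alpha-1)$ along (2), with $\theta=1/(1+\alpha)$, for the mapping $(\mu/\alpha)F$. It needs about $\kappa^2$ evaluations per digit. Extragradient-type methods store a second vector and need only about $\kappa$; see [3, 9].

For steps that are scalar multiples of $F(\zeta^k)$, it is well known that a planar rotation prevents any improvement of $\omega$. Azizian et al. [3] give a general spectral bound for constant scalar stepsizes. Arjevani, Shalev-Shwartz and Shamir [2] bound the rates of stationary linear iterations for quadratic minimization, assuming simultaneously triangularizable coefficients and counting storage in whole vectors.

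These arguments do not cover other directions, and the restriction matters. Shugart and Altschuler [15] showed that strongly convex–strongly concave saddle problems can be solved with $O(\kappa)$ evaluations per digit and no second vector, by using diagonal step matrices with varying signs. They note that their construction needs the block structure of a saddle problem. Oracle bounds for linear systems without a storage restriction, such as [6], are of order $\kappa$. The memory–query tradeoffs of [11, 12] concern nonsmooth convex minimization and superlinear memory. We know of no earlier lower bound of order $\kappa^2$ for general directions, nor of a tradeoff in the range between one and two stored vectors.

We prove three results, valid on every symmetric cone of dimension $n\ge5$ and for $\kappa\ge2$. The classes of methods are defined in Section 2.

- For *regular* methods with $M=o(n)$ and constants independent of $n$, the factor $\omega$ cannot be improved (Theorem 4.1 and Corollary 4.1). The directions may be nonlinear, nonsmooth, time-varying and random, and the line search may know $F$ completely.
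- For *smooth oblivious* methods, an estimate with factor $\rho$ and prefactor $C$, valid from every starting index, forces
$$1-\rho\le\kappa^{-2}+O\big(C\kappa^{-1}\sqrt{(M+1)/n}\,\log(Cn\kappa)\big)$$
for $0\le M\le n$ (Theorem 4.2).
- For $1\le M\le n$, a sparsified reflected projection method attains $1-\rho\ge\sqrt{M/n}/(12\kappa)$. This holds globally in mean square for affine $F$, and locally with high probability for differentiable $F$ (Theorem 5.1).

Our volume counting is in the spirit of the data-rate theorems of control theory [17]. Conditioning an orthogonally invariant matrix on a few of its products is a standard device in query lower bounds [16]. The algorithm combines Malitsky's reflected step [8] with unbiased sparsification, which is used in [4] to save communication. Its Lyapunov function follows [1, 9].

We write $(\cdot)_+$ for the projection onto $\mathcal K$, $\mathbb B(R)$ for the closed ball of radius $R$ about $0$ in $\mathbb V$, and $\mathbb B_M$ for the closed unit ball of $\mathbb R^M$. The volume of $\mathbb B_m$ is $\beta_m$. For linear maps, $\mathrm{Tr}$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the trace, the operator norm and the Frobenius norm. The letter $c$ denotes positive absolute constants that may change from line to line.

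## 2 Preliminaries

From now on $n\ge5$ and $\kappa\ge2$. Let $\mathcal A_\mu$ be the set of linear maps $A$ on $\mathbb V$ with $\|A\|\le1$ and $\langle Av,v\rangle\ge\mu\|v\|^2$ for all $v$. Our lower bounds use only the *test problems*

$$F_A(\zeta)=A(\zeta-e),\qquad A\in\mathcal A_\mu .$$

Each has the unique solution $e\in\operatorname{int}\mathcal K$.

A *method with memory $M$* is a sequence of maps $G_k:\mathbb V\times\mathbb V\times\mathbb R^M\times\mathbb B_M\to\mathbb V\times\mathbb R^M$. It generates iterates by

$$(\zeta^{k+1}-\zeta^k,\ w^{k+1})=G_k(\zeta^k,F(\zeta^k),w^k,\pi^k),\qquad w^0=0. \tag{4}$$

The sequence $(G_k)$ may depend on $\mathbb V$ and $\kappa$. It may be random, with any joint law that does not depend on $F$ or $\zeta^0$.

The vector $w^k$ holds the stored numbers, and $\pi^k$ holds parameters such as stepsizes and weights. The rule that selects $\pi^k$ is unrestricted: it may use the whole history and any number of trial evaluations. In particular, the merit values kept by a nonmonotone line search are not charged to $M$.

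**Definition 2.1** *Suppose that for each $k$, with $z=(y,w)$,*

$$G_k(\zeta,y,w,\pi)=g_k(z,\pi)+o(\|\zeta-e\|+\|z\|)\quad\text{as }(\zeta,z)\to(e,0), \tag{5}$$

*uniformly in $\pi$. The method is called*

(a) *$\Lambda$-regular, where $\Lambda\ge1$, if $g_k(tz,\pi)=tg_k(z,\pi)$ for $t\ge0$ and*

$$\|g_k(z,\pi)-g_k(\hat z,\hat\pi)\|\le\Lambda\big(\|z-\hat z\|+\|z\|\,\|\pi-\hat\pi\|\big); \tag{6}$$

(b) *smooth and oblivious if $G_k$ does not depend on $\pi$ and $g_k$ is linear in $z$. No bound on the norm of $g_k$ is assumed.*

Condition (5) holds with a linear $g_k$ whenever $G_k$ does not depend on $\pi$, is differentiable at $(e,0,0)$, and vanishes for $z=0$. It rules out hiding data in the digits of $\zeta$. It also rules out pulling the iterate towards a fixed anchor, which would act as a second vector.

Near $(e,0)$ we have

$$\psi_\alpha(x,y)=\frac{\alpha^2-1}{2\alpha}\|y\|^2. \tag{7}$$

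Hence both algorithms of [13] are regular with $M=2$, where $\sqrt2\,\pi^k$ consists of the stepsize and the weight $\theta$. The same holds for the Fischer–Burmeister directions of [14], since that merit function is smooth near $(e,0)$. It also holds after adding the penalty $\frac12\|(x\circ y)_+\|^2$, as in [18], which contributes the nonsmooth term $y_+$ to $g_k$. Coordinate and block steps, preconditioners fixed in advance and the schedules of [15] are regular as well.

**Definition 2.2** *Let $C\ge1$ and $0<\rho<1$. A method is $(C,\rho)$-convergent if, on every test problem and for all $\zeta^0$ near $e$,*

$$\mathbb E\|\zeta^k-e\|^2\le C^2\rho^{2k}\|\zeta^0-e\|^2\qquad\forall k\ge0 .$$

*A smooth oblivious method is uniformly $(C,\rho)$-convergent if $(G_{j+k})_{k\ge0}$ is $(C,\rho)$-convergent for every $j\ge0$.*

The two notions agree when the law of $(G_k)$ is shift invariant.

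We end this section with three determinant inequalities. For $\eta>0$ put

$$D_\eta(X):=\tfrac12\log\det(X^TX+\eta^2I)=\tfrac12\log\det(XX^T+\eta^2I).$$

**Lemma 2.1** *Let $X,Y,Z$ be linear maps on $\mathbb V$.*

(a) $\int_0^1\log|\det(I+tZ)|\,dt\ge\frac12\mathrm{Tr}\,Z-13\|Z\|_F^2$.

(b) *If $0<\eta\le1/3$, then $D_\eta(I+Z)\ge\mathrm{Tr}\,Z-4\log(1/\eta)\|Z\|_F^2$.*

(c) *If $X,Y\succeq I$ are symmetric and their quadratic forms agree on a subspace of codimension at most $M$, then $\log\det X\ge\log\det Y-M\log\|Y\|$.*

**Proof.** (a) Let $z\in\mathbb C$. If $|z|\le1/2$, then $\log|1+tz|\ge t\operatorname{Re}z-|z|^2$ for $t\in[0,1]$. If $|z|>1/2$, then

$$\int_0^1\log|1+tz|\,dt\ge\log|z|+\int_{-1/2}^{1/2}\log|t|\,dt\ge-3\ge\tfrac12\operatorname{Re}z-13|z|^2.$$

Now sum over the eigenvalues $z_i$ of $Z$ and use Schur's inequality $\sum|z_i|^2\le\|Z\|_F^2$.

(b) Treating $\sigma\ge1/2$ and $0\le\sigma<1/2$ separately gives

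$$\tfrac12\log(\sigma^2+\eta^2)\ge(\sigma-1)-4\log(1/\eta)(\sigma-1)^2.$$

The singular values $\sigma_i$ of $I+Z$ satisfy $\sum\sigma_i\ge\mathrm{Tr}(I+Z)$, and hence also $\sum(\sigma_i-1)^2\le\|Z\|_F^2$. Summing proves (b).

(c) Let $X_0$ be the common compression of $X$ and $Y$ to the subspace. Its Schur complement in $X$ is $\succeq I$, so $\det X\ge\det X_0$. Its Schur complement in $Y$ is $\preceq\|Y\|I$, so $\det Y\le\|Y\|^M\det X_0$. □

## 3 Properties of a random test problem

A *complex structure* on a Euclidean space of even dimension is an orthogonal map $J$ with $J^T=-J$. The orthogonal group acts transitively on these maps by conjugation. We call the invariant probability law *uniform*.

Fix a subspace $\mathbb V_0\subseteq\mathbb V$ of dimension $2\lfloor n/2\rfloor$, and let $J$ be uniform on $\mathbb V_0$. For $0<a<1$ and $b=\sqrt{1-a^2}$, define

$$A_a=aI+bJ\ \text{ on }\mathbb V_0,\qquad A_a=I\ \text{ on }\mathbb V_0^\perp .$$

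Then $A_a$ is orthogonal and belongs to $\mathcal A_a$.

**Lemma 3.1** (a) *For a fixed nonzero $v\in\mathbb V_0$, the vector $Jv$ is uniform on the sphere of radius $\|v\|$ in $\mathbb V_0\cap v^\perp$.*

(b) *Fix $v_1,\dots,v_j\in\mathbb V$. The vectors $A_av_1,\dots,A_av_j$ determine a $J$-invariant subspace $W\subseteq\mathbb V_0$ of codimension at most $2j+1$ in $\mathbb V$ such that, conditionally on these vectors, $J|_W$ is uniform.*

**Proof.** Let $v\in\mathbb V_0$ be a unit vector. Draw a uniform unit vector $u\in\mathbb V_0\cap v^\perp$ and set $Jv=u$, $Ju=-v$. Complete $J$ by a uniform complex structure on $\mathbb V_0\cap\{u,v\}^\perp$.

The resulting law is invariant under the orthogonal maps that fix $v$. These maps act transitively on complex structures, because each $J$ has an orthonormal basis of the form $v,Jv,v',Jv',\dots$. So the law is the uniform one, which proves (a).

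Repeating the construction proves (b). The subspace $W$ is the orthogonal complement in $\mathbb V_0$ of the projections of the $v_i$ and their images under $J$. □

Both lower bounds rest on the next estimate. It requires no continuity of the direction $g$.

**Lemma 3.2** *Let $2j+5\le n$, and let $\mathbb P'$ be the conditional probability given $A_av_1,\dots,A_av_j$. For every Borel map $g:\mathbb V\to\mathbb V$, every $y'\in\mathbb V$ and $0<\eta\le R$,*

$$\int_{\|y-y'\|\le R}\mathbb P'\big(\|y+A_ag(y)-y'\|\le\eta\big)\,dy\le b^{-n}\Big(\frac{\sqrt nR}{\eta}\Big)^{2j+3}\beta_n\eta^n .$$

**Proof.** First, a ball of radius $\eta$ covers at most the fraction $(\eta/r)^{q-1}$ of a sphere of radius $r$ in a $q$-dimensional subspace, $q\ge2$. Indeed, for $\eta<r$ the intersection is empty or is a cap of angular radius $\varphi<\pi/2$ with $\sin\varphi\le\eta/r$. Moreover,

$$\int_0^\varphi\sin^{q-2}t\,dt=\sin^{q-1}\varphi\int_0^1\frac{x^{q-2}\,dx}{\sqrt{1-x^2\sin^2\varphi}}\le\sin^{q-1}\varphi\int_0^{\pi/2}\sin^{q-2}t\,dt .$$

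Take $W$ from Lemma 3.1(b), and put $m=\dim W\ge4$ and $u=n-m\le2j+1$. Let $x$ be the projection of $y'-y$ onto $W$. Apply $A_a^T$ and project onto $W$. The event in the integrand then implies

$$\|g(y)_W-ax+bJx\|\le\eta .$$

By Lemma 3.1(a), applied in $W$, and the cap estimate, this has probability at most $(\eta/(b\|x\|))^{m-2}$. The integral is therefore at most

$$\beta_uR^u\cdot\frac m2\beta_mR^2(\eta/b)^{m-2}.$$

The unit ball of $\mathbb V$ contains a product of balls of dimensions $u$ and $m$ and radii $n^{-1/2}$ and $(1-1/n)^{1/2}$. Hence $\beta_u\beta_m\le2n^{u/2}\beta_n$, and the assertion follows. □

For linear directions, the lemma bounds a determinant.

**Proposition 3.1** *For fixed linear maps $X,B$ and $0<\eta\le1$,*

$$\mathbb E\,D_\eta(X+BA_a)\ge\log|\det X|+n\log b-3\log\frac{\sqrt n\,(1+\|X\|)}{\eta}.$$

**Proof.** The set $\{y:\|y\|\le1,\ \|(I+A_aB)y\|\le\eta\}$ contains the ellipsoid

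$$\{y:\eta^2\|y\|^2+\|(I+A_aB)y\|^2\le\eta^2\},$$

whose volume is $\beta_n\eta^n\exp(-D_\eta(I+A_aB))$. Apply Lemma 3.2 with $j=0$, $g=B$, $y'=0$ and $R=1$, and then Jensen's inequality. Since $I+BA_a$ is orthogonally similar to $I+A_aB$, we obtain

$$\mathbb E\,D_\eta(I+BA_a)\ge n\log b-3\log(\sqrt n/\eta). \tag{8}$$

We may assume that $X$ is invertible. With $\chi=1+\|X\|$ we have $XX^T\preceq\chi^2I$, so

$$D_\eta(X+BA_a)\ge\log|\det X|+D_{\eta/\chi}(I+X^{-1}BA_a).$$

Now apply (8) to the last term. □

A nonlinear step may fold space, so its Jacobian does not control volumes. We use high moments of the transported density instead.

**Proposition 3.2** *Let $A=A_\mu$, and let $h_0,\dots,h_{T-1}:\mathbb V\to\mathbb V$ be fixed Borel maps. Let $y^0$ be uniform in $\mathbb B(1)$ and each $\xi^k$ uniform in $\mathbb B(\eta)$, all independent of each other and of $A$. Put*

$$y^{k+1}=y^k+Ah_k(y^k)+\xi^k .$$

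*Suppose that $0<\eta,\epsilon\le1\le R$, and let $p\ge1$ be an integer with $2p+3\le n$. Then*

$$\mathbb P\Big(\max_{k\le T}\|y^k\|\le R,\ \|y^T\|\le\epsilon\Big)\le(T+1)\epsilon^n\Theta^T,\qquad \Theta:=\omega^{-n}\Big(\frac{2\sqrt nR}\eta\Big)^{2p+1}\Big(\frac R\epsilon\Big)^{n/p}.$$

**Proof.** Given $A$, the transition density is

$$K_k(y,y')=\frac{\mathbf 1\{\|y+Ah_k(y)-y'\|\le\eta\}}{\beta_n\eta^n}.$$

Put $\phi_k(y')=\int_{\mathbb B(R)}K_k(y,y')\,dy$ and $\Theta_0=\omega^{-n}(2\sqrt nR/\eta)^{2p+1}$. For $y'\in\mathbb B(R)$ and $0\le j<p$,

$$\mathbb E\,\phi_k(y')^{j+1}=\int_{\mathbb B(R)^j}\mathbb E\Big[\phi_k(y')\prod_{i=1}^jK_k(y_i,y')\Big]dy_1\cdots dy_j .$$

For fixed $y_1,\dots,y_j$, the product is determined by $Ah_k(y_1),\dots,Ah_k(y_j)$. By Lemma 3.2 with radius $2R$, the conditional expectation of $\phi_k(y')$ given these vectors is at most $\Theta_0$. By induction on $j$,

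$$\mathbb E\,\phi_k(y')^p\le\Theta_0^p . \tag{9}$$

Let $\Omega_k$ be the event that $y^j\in\mathbb B(R)$ and $\phi_{j-1}(y^j)\le\Theta$ for all $1\le j\le k$. By induction on $k$, given $A$, the law of $y^k$ restricted to $\Omega_k$ has density at most $\Theta^k/\beta_n$. In particular,

$$\mathbb P(\Omega_T,\ \|y^T\|\le\epsilon)\le\epsilon^n\Theta^T.$$

By (9), the probability that $\Omega_k$ holds, $y^{k+1}\in\mathbb B(R)$ and $\Omega_{k+1}$ fails is at most

$$\frac{\Theta^k}{\beta_n}\int_{\mathbb B(R)}\mathbb E\big[\phi_k(y')\mathbf 1\{\phi_k(y')>\Theta\}\big]dy'\le\Theta^kR^n\frac{\Theta_0^p}{\Theta^{p-1}}=\epsilon^n\Theta^{k+1}.$$

Since $\Theta\ge1$, adding these $T+1$ bounds completes the proof. □

## 4 Lower bounds for derivative-free methods

We begin with regular methods.

**Theorem 4.1** *There is an absolute constant $c_0$ with the following property. Let $T\ge1$, $0<\delta\le1/2$ and $H=T\log(4\Lambda)+\log(1/\delta)$, and suppose that*

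$$n\ge c_0\,\delta^{-1}TH\big(M+\sqrt{n\log n}\big). \tag{10}$$

*Fix a deterministic $\Lambda$-regular method with memory $M$. Let $A=A_\mu$, and let $v$ be independent of $A$ and uniform in $\mathbb B(1)$.*

*Then, with probability at least $1-\exp(-\delta n/4)$, there is $t_0>0$ such that every run on $F_A$ from $\zeta^0=e+tv$, $0<t\le t_0$, satisfies*

$$\|\zeta^T-e\|\ge(1-\delta)\,\omega^T\|\zeta^0-e\|, \tag{11}$$

*however the parameters $\pi^0,\dots,\pi^{T-1}$ are chosen.*

**Proof.** Write $g_k=(g_k',g_k'')$ for the components in $\mathbb V$ and $\mathbb R^M$. Consider the limiting recursion for $z^k=(y^k,\bar w^k)$:

$$z^0=(Av,0),\qquad y^{k+1}=y^k+Ag_k'(z^k,\pi^k),\qquad \bar w^{k+1}=g_k''(z^k,\pi^k).$$

Since $A$ is orthogonal, $y^0$ is uniform in $\mathbb B(1)$ and independent of $A$. By (6), $\|z^k\|\le R_0:=(2\Lambda)^T$ for $k\le T$. By (5), (6) and induction, the actual run satisfies

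$$(F_A(\zeta^k),w^k)=tz^k+o(t)\qquad(k\le T),$$

uniformly in the parameters.

Call $(A,v)$ *bad* if some choice of parameters gives $\|y^T\|\le(1-\delta)\omega^T$. If $(A,v)$ is not bad, then by compactness the minimum of $\|y^T\|$ over all parameters exceeds $(1-\delta)\omega^T$. Since $\|F_A(\zeta)\|=\|\zeta-e\|$ and $\|v\|\le1$, inequality (11) then holds for small $t$. It remains to bound the probability of a bad pair.

Put $\eta=\delta\omega^T/(6R_0)$. Choose an $\eta$-net of $R_0\mathbb B_M$ and an $(\eta/R_0)$-net of $\mathbb B_M$, each with at most $(3R_0/\eta)^M$ points. For each sequence $(\hat w^k,\hat\pi^k)_{k<T}$ of net points, let $\hat y^k$ be the process of Proposition 3.2 with

$$\hat y^0=y^0,\qquad h_k(y)=g_k'((y,\hat w^k),\hat\pi^k).$$

Suppose that $(A,v)$ is bad, and take the net points nearest to the $\bar w^k$ and $\pi^k$ of a run that shows this. For every value of the noise, (6) gives

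$$\|\hat y^{k+1}-y^{k+1}\|\le2\Lambda\|\hat y^k-y^k\|+3\Lambda\eta .$$

Hence $\|\hat y^k-y^k\|\le3\eta R_0=\delta\omega^T/2$ for $k\le T$. It follows that

$$\max_{k\le T}\|\hat y^k\|\le R:=2R_0,\qquad \|\hat y^T\|\le\epsilon:=(1-\delta/2)\omega^T.$$

Apply Proposition 3.2 and take a union bound over the net sequences. The powers of $\omega$ in $\epsilon^n$ and $\omega^{-nT}$ cancel, and we get

$$\mathbb P(\text{bad})\le(T+1)\Big(1-\frac\delta2\Big)^n\Big(\frac{3R_0}\eta\Big)^{2MT}\Big(\frac{2\sqrt nR}\eta\Big)^{(2p+1)T}\Big(\frac R\epsilon\Big)^{nT/p}.$$

Since $\omega\ge1/2$, both $\log(R/\eta)$ and $\log(R/\epsilon)$ are at most $cH$. Take $p=\lceil\sqrt{n/\log n}\,\rceil$. For large $c_0$, condition (10) ensures that $2p+3\le n$ and that

$$\log\mathbb P(\text{bad})\le-\frac{\delta n}2+cTH\big(M+\sqrt{n\log n}\big)\le-\frac{\delta n}4 .\qquad\square$$

**Corollary 4.1** *Fix $\kappa,\Lambda,C$ and $\rho$. Suppose that, along a sequence of algebras with $n\to\infty$, there are possibly random $\Lambda$-regular methods with memory $M=o(n)$ that are $(C,\rho)$-convergent. Then $\rho\ge\sqrt{1-\kappa^{-2}}$. Method (3) attains equality with $M=0$ and $C=1$.*

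**Proof.** Fix $T$ and take $\delta=1/2$. Then (10) holds for large $n$. By Fubini's theorem, some fixed pair $(A,v)$ with $v\ne0$ satisfies the conclusion of Theorem 4.1 with probability at least $1/2$ over the method. Letting $t\to0$ and using Fatou's lemma gives $C^2\rho^{2T}\ge\omega^{2T}/8$. As $T$ is arbitrary, $\rho\ge\omega$.

For (3), the projection is nonexpansive, and $I-\mu F$ has Lipschitz constant at most $(1-2\mu^2+\mu^2)^{1/2}=\omega$. □

By (7), inequality (11) can be restated for the merit function $\Psi_\alpha(\zeta)=\psi_\alpha(\zeta,F(\zeta))$. For small $t$ it reads

$$\Psi_\alpha(\zeta^T)\ge(1-\delta)^2(1-\kappa^{-2})^T\Psi_\alpha(\zeta^0).$$

So an estimate of the type in [13, Theorem 4.2], with constants independent of $n$, cannot have a factor below $1-\kappa^{-2}$ for any method in this class.

We now turn to the dependence on $M$. For the rest of this section, fix a smooth oblivious method with memory $M\le n$ that is uniformly $(C,\rho)$-convergent. Put

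$$s=\frac{M+1}n,\qquad\lambda=\log(Cn\kappa),\qquad\eta=\exp(-3\lambda).$$

The linearization of the method on $F_A$ has the form

$$x^{k+1}=x^k+B_kAx^k+P_kw^k,\qquad w^{k+1}=Q_kAx^k+S_kw^k, \tag{12}$$

with random coefficients that do not depend on $A$. Its solution satisfies $x^k=\Phi_{k,j}x^j+N_{k,j}w^j$ for $k\ge j$, with linear maps $\Phi_{k,j}=\Phi_{k,j}(A)$ and $N_{k,j}=N_{k,j}(A)$. Consequently, for $j\le i\le k$,

$$\operatorname{range}(\Phi_{k,j}-\Phi_{k,i}\Phi_{i,j})\subseteq\operatorname{range}N_{k,i},\qquad\operatorname{rank}N_{k,i}\le M. \tag{13}$$

Fatou's lemma and Definition 2.2 give

$$\mathbb E\|\Phi_{k,j}(A)v\|^2\le C^2\rho^{2(k-j)}\|v\|^2\qquad\forall A\in\mathcal A_\mu,\ v\in\mathbb V. \tag{14}$$

The next lemma shows that the stored numbers account for little of the contraction of volume.

**Lemma 4.1** *Let $A\in\mathcal A_\mu$, let $\ell\ge1$ and $N\ge n$ be integers, and put $U_i=\Phi_{(i+1)\ell,i\ell}(A)$ and $r=\max\{\rho^\ell,\exp(-\lambda)\}$. Then*

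$$\frac1N\sum_{i=0}^{N-1}\mathbb E\,D_\eta(U_i)\le n\log r+c\,ns\lambda .$$

**Proof.** Put $q=r^2(1+1/n)$ and

$$X_i=\sum_{j=0}^iq^{j-i}\Phi_{i\ell,j\ell}\Phi_{i\ell,j\ell}^T,\qquad Y_i=I+q^{-1}U_iX_iU_i^T .$$

Then $X_0=I$ and $X_i\succeq I$, and (14) gives $\mathbb E\,\mathrm{Tr}X_i\le C^2n(n+1)$. Also,

$$\|Y_i\|\le(1+q^{-1}\|U_i\|_F^2)\,\mathrm{Tr}X_i .$$

Taking logarithms and applying Jensen's inequality to each factor gives $\mathbb E\log\|Y_i\|\le c\lambda$.

By (13), the quadratic forms of $X_{i+1}$ and $Y_i$ agree on the orthogonal complement of the range of $N_{(i+1)\ell,i\ell}$. Lemma 2.1(c) yields

$$\mathbb E\log\det X_{i+1}\ge\mathbb E\log\det Y_i-cM\lambda .$$

Next, $\det Y_i=q^{-n}\det X_i\,\det(U_i^TU_i+qX_i^{-1})$, and

$$U_i^TU_i+\eta^2I\preceq(1+q^{-1}\eta^2\,\mathrm{Tr}X_i)(U_i^TU_i+qX_i^{-1}).$$

Since $nq^{-1}\eta^2\,\mathbb E\,\mathrm{Tr}X_i\le1$ and $n\log q\le2n\log r+1$, we obtain

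$$\mathbb E\log\det X_{i+1}-\mathbb E\log\det X_i\ge2\,\mathbb E\,D_\eta(U_i)-2n\log r-2-cM\lambda .$$

Sum over $i<N$, and use $\mathbb E\log\det X_N\le cn\lambda\le cN\lambda$. □

**Lemma 4.2** *Let $\Delta_{k,j}=\Phi_{k,j}(\mu I)-I$. For every unit vector $v$,*

$$\big(\mathbb E\|\Delta_{k,j}v\|^2\big)^{1/2}\le3C\mu(k-j).$$

**Proof.** Assume $k>j$. Induction in (12) shows that $\Phi_{k,j}(A)=I+\Gamma(A)A$, where the entries of $\Gamma(A)$ are polynomials of degree less than $k-j$ in the entries of $A$.

Let $S$ be a quarter turn on a plane containing $v$, and zero on the orthogonal complement of that plane. For $|t|\le\omega$, the map $A(t)=\mu I+tS$ belongs to $\mathcal A_\mu$, and $|t|\,\|A(t)^{-1}v\|\le1$. The function

$$f(t)=t\,\Gamma(A(t))v=t\,\big(\Phi_{k,j}(A(t))-I\big)A(t)^{-1}v$$

is a polynomial of degree at most $k-j$. By (14), its norm in the Hilbert space of square-integrable random vectors is at most $2C$ on $[-\omega,\omega]$.

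Bernstein's inequality [5] states that a real polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le(m/\omega)\max_{|t|\le\omega}|P(t)|$. Apply it to the inner product of $f(t)$ with $f'(0)$. This bounds the norm of $f'(0)$ by $2C(k-j)/\omega\le3C(k-j)$. Finally, $f'(0)=\Delta_{k,j}v/\mu$. □

**Theorem 4.2** *Let $0\le M\le n$. Every smooth oblivious method with memory $M$ that is uniformly $(C,\rho)$-convergent satisfies*

(a) $\displaystyle\rho\ge\sqrt{1-\kappa^{-2}}-c\,\frac{M+1}n\log(Cn\kappa)$;

(b) $\displaystyle1-\rho\le\frac1{\kappa^2}+\frac{c\,C}\kappa\sqrt{\frac{M+1}n}\,\log(Cn\kappa)$.

**Proof.** (a) Use Lemma 4.1 with $\ell=1$, so that $U_k=I+B_kA$, and average over $A=A_\mu$. Proposition 3.1 with $X=I$ gives $\log r\ge\log\omega-cs\lambda$. Since $r\le\rho+1/n$, part (a) follows.

(b) If $\sqrt s<4C\mu$, then (b) follows from (a), because $1-\omega\le\mu^2$. So assume $\sqrt s\ge4C\mu$. We first show that convergence on the random problems forces the average stepsize to be small. We then show that a small average stepsize makes the method slow on $A=\mu I$.

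*Step 1: the average stepsize.* Let $t_0=\sqrt s/(4C)$, $0\le t\le t_0$ and $a=\mu+t$. Then $a^2\le s/4\le3/10$. The map $A=A_a-tI$ belongs to $\mathcal A_\mu$, since

$$\|Av\|^2\le(1-2ta+t^2)\|v\|^2\le\|v\|^2 .$$

Moreover, $I+B_kA=(I-tB_k)+B_kA_a$. As $\Delta_{k+1,k}=\mu B_k$, Lemma 4.2 gives $\mathbb E\|B_k\|_F^2\le9C^2n$. Lemma 4.1 with $\ell=1$ and Proposition 3.1 with $X=I-tB_k$ now give, for every $N\ge n$,

$$\frac1N\sum_{k<N}\mathbb E\log|\det(I-tB_k)|\le c\,ns\lambda .$$

Average over $t\in[0,t_0]$ and apply Lemma 2.1(a) to $Z=-t_0B_k$. Since $t_0^2\,\mathbb E\|B_k\|_F^2\le ns$, we find

$$\frac1N\sum_{k<N}\mathbb E\,\mathrm{Tr}B_k\ge-c\,Cn\sqrt s\,\lambda . \tag{15}$$

*Step 2: blocks of iterations on $A=\mu I$.* Choose a power of two $\ell$ with $\sqrt s/2<C\mu\ell\le\sqrt s$. Then $\log_2\ell\le c\lambda$.

Consider an interval $[j,k]$ of even length $h\le\ell$ with midpoint $i$, and put

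$$Z=\Delta_{k,j}-\Delta_{k,i}-\Delta_{i,j}.$$

Let $\Pi$ be the orthogonal projection onto the range of $N_{k,i}$. By (13), $(I-\Pi)Z=(I-\Pi)\Delta_{k,i}\Delta_{i,j}$. Therefore

$$|\mathrm{Tr}\,Z|\le\sqrt M\,\|Z\|_F+\|\Delta_{k,i}\|_F\|\Delta_{i,j}\|_F .$$

Lemma 4.2 and the Cauchy–Schwarz inequality give

$$\mathbb E|\mathrm{Tr}\,Z|\le6C\mu h\sqrt{Mn}+\tfrac94(C\mu h)^2n\le9C\mu hn\sqrt s .$$

Write $\Delta_i=\Delta_{(i+1)\ell,i\ell}$, and bisect this block repeatedly down to single steps. Each of the $\log_2\ell$ levels contributes an error of at most $9C\mu\ell n\sqrt s\le9ns$. Thus

$$\mathbb E\,\mathrm{Tr}\Delta_i\ge\mu\sum_{k=i\ell}^{(i+1)\ell-1}\mathbb E\,\mathrm{Tr}B_k-c\,ns\lambda .$$

Together with (15) for $N=n\ell$, this gives $\frac1n\sum_{i<n}\mathbb E\,\mathrm{Tr}\Delta_i\ge-c\,ns\lambda$. Lemma 4.2 also gives $\mathbb E\|\Delta_i\|_F^2\le9ns$. By Lemma 2.1(b),

$$\frac1n\sum_{i<n}\mathbb E\,D_\eta(I+\Delta_i)\ge-c\,ns\lambda .$$

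*Step 3: the rate.* Compare the last inequality with Lemma 4.1 for $A=\mu I$ and $N=n$. For an absolute constant $c_1$, we obtain

$$\min\{\ell\log(1/\rho),\ \lambda\}\le c_1s\lambda .$$

If $s<1/c_1$, it follows that

$$1-\rho\le\log(1/\rho)\le c_1s\lambda/\ell\le2c_1C\mu\sqrt s\,\lambda,$$

which proves (b).

If $s\ge1/c_1$, it suffices to show that $1-\rho\le12C\mu\lambda$. This is clear when $6C\mu>1$. Otherwise take $h=\lfloor1/(6C\mu)\rfloor\ge1/(12C\mu)$. Lemma 4.2 and (14) give $C\rho^h\ge1-3C\mu h\ge1/2$. Hence $\log(1/\rho)\le12C\mu\log(2C)\le12C\mu\lambda$. □

## 5 A derivative-free algorithm with $M$ stored numbers

We now show that Theorem 4.2(b) is sharp up to its logarithm when $C$ is bounded. Fix an orthonormal basis of $\mathbb V$ and let $1\le M\le n$. Let $\Pi_0,\Pi_1,\dots$ be independent projections onto $M$ cyclically consecutive coordinates, each with a uniformly random first index. Then $\mathbb E\,\Pi_k=(M/n)I$.

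**Algorithm 5.1**

(Step 0) Choose $\zeta^0\in\mathbb V$. Put $\tau=\frac14\sqrt{M/n}$, $h^0=0$ and $k=0$.

(Step 1) Evaluate $F(\zeta^k)$. With $x^k=\zeta^k-h^k$, compute $x^{k+1}=(x^k-\tau F(\zeta^k))_+$.

(Step 2) Put $h^{k+1}=\frac nM\Pi_{k+1}(x^{k+1}-x^k)$ and $\zeta^{k+1}=x^{k+1}+h^{k+1}$. Increase $k$ by one and return to Step 1.

Between iterations the algorithm keeps $\zeta^k$, the $M$ selected coordinates of $h^k$, and the random index that defines $\Pi_k$. That index is part of the random rule $G_k$. Near $e$ the projection onto $\mathcal K$ is the identity. So this is a smooth oblivious method with memory $M$, and its law is shift invariant.

**Theorem 5.1** *Let $F$ be $1$-Lipschitz and strongly monotone with modulus $\mu$, let $\zeta^*$ solve (1), and put*

$$\rho=(1+\tau\mu)^{-1/2}\le1-\frac1{12\kappa}\sqrt{\frac Mn}.$$

(a) *If $F$ is affine, then $\mathbb E\|x^k-\zeta^*\|^2\le2\rho^{2k}\|\zeta^0-\zeta^*\|^2$ for every $\zeta^0$ and $k$.*

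(b) *Algorithm 5.1 is uniformly $(2,\rho)$-convergent.*

(c) *Let $F$ be differentiable at $\zeta^*$ and let $0<\delta<1$. If $\zeta^0$ is close enough to $\zeta^*$, then with probability at least $1-\delta$,*

$$\|x^k-\zeta^*\|^2\le(2/\delta)\rho^{2k}\|\zeta^0-\zeta^*\|^2\qquad\forall k\ge0 .$$

**Proof.** (a) Let $A\in\mathcal A_\mu$ be the linear part of $F$. Put $u^k=x^k-\zeta^*$ and $d^k=x^k-x^{k-1}$, with $d^0=0$. Define

$$\mathcal E_k=\|u^k\|^2-2\tau\langle Ad^k,u^k\rangle+\tfrac14\|d^k\|^2 .$$

Since $\tau\le1/4$,

$$\tfrac12\|u^k\|^2+\tfrac18\|d^k\|^2\le\mathcal E_k\le\tfrac32\|u^k\|^2+\tfrac38\|d^k\|^2 . \tag{16}$$

The projection in Step 1 gives

$$\|u^{k+1}\|^2+\|d^{k+1}\|^2\le\|u^k\|^2-2\tau\langle F(\zeta^k),u^{k+1}\rangle .$$

Here $F(\zeta^k)=F(x^{k+1})-Ad^{k+1}+Ah^k$. As $x^{k+1}\in\mathcal K$, we have $\langle F(x^{k+1}),u^{k+1}\rangle\ge\mu\|u^{k+1}\|^2$. We also have

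$$-2\tau\langle Ah^k,d^{k+1}\rangle\le\tfrac12\|d^{k+1}\|^2+2\tau^2\|h^k\|^2 .$$

Combining these facts with $u^{k+1}=u^k+d^{k+1}$ yields

$$\mathcal E_{k+1}+2\tau\mu\|u^{k+1}\|^2+\tfrac14\|d^{k+1}\|^2\le\|u^k\|^2-2\tau\langle Ah^k,u^k\rangle+2\tau^2\|h^k\|^2 . \tag{17}$$

Let $\mathbb E_k$ denote expectation given $\Pi_0,\dots,\Pi_{k-1}$, which determine $x^0,\dots,x^k$. Then $\mathbb E_kh^k=d^k$ and $2\tau^2\,\mathbb E_k\|h^k\|^2=\frac18\|d^k\|^2$. So the right side of (17) has conditional expectation at most $\mathcal E_k$. By (16), the left side is at least $(1+\frac43\tau\mu)\mathcal E_{k+1}$. Hence $\mathbb E_k\mathcal E_{k+1}\le\rho^2\mathcal E_k$. Part (a) follows from (16) and $\mathcal E_0=\|\zeta^0-\zeta^*\|^2$.

(b) Let $F=F_A$ and $\zeta^0\in\mathcal K$. All $x^k$ lie in $\mathcal K$, so

$$\|d^{k+1}\|\le\tau\|F(\zeta^k)\|\le\tau\|\zeta^k-e\| .$$

Thus $\mathbb E\|h^{k+1}\|^2\le\frac1{16}\mathbb E\|\zeta^k-e\|^2$. With $a_k=(\mathbb E\|\zeta^k-e\|^2)^{1/2}$, part (a) gives

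$$a_{k+1}\le\sqrt2\,\rho^{k+1}a_0+a_k/4 .$$

Since $\rho^2\ge8/9$, we have $\sqrt2+1/(2\rho)<2$. Induction gives $a_k\le2\rho^ka_0$, and uniformity follows from shift invariance.

(c) Write $F(\zeta)=F(\zeta^*)+A(\zeta-\zeta^*)+\varepsilon(\zeta)$ with $A=F'(\zeta^*)\in\mathcal A_\mu$. The point $\zeta^*$ also solves the linearized problem. So (17) holds with the following extra term on the right:

$$2\tau\|\varepsilon(\zeta^k)\|\,\|u^{k+1}\|\le\frac{\tau\mu}4\|u^{k+1}\|^2+\frac{4\tau}\mu\|\varepsilon(\zeta^k)\|^2 .$$

Since $\|\zeta^k-\zeta^*\|\le\|u^k\|+(n/M)\|d^k\|$, inequality (16) shows that $\|\varepsilon(\zeta^k)\|^2=o(\mathcal E_k)$ as $\mathcal E_k\to0$. Therefore

$$(1+\tfrac76\tau\mu)\,\mathbb E_k\mathcal E_{k+1}\le(1+o(1))\,\mathcal E_k .$$

Hence there is $\bar{\mathcal E}>0$ such that $\mathbb E_k\mathcal E_{k+1}\le\rho^2\mathcal E_k$ whenever $\mathcal E_k\le\bar{\mathcal E}$.

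The process $\rho^{-2k}\mathcal E_k$, stopped when $\mathcal E_k$ first exceeds $\bar{\mathcal E}$, is a nonnegative supermartingale. By the maximal inequality, it never exceeds $\mathcal E_0/\delta$ with probability at least $1-\delta$. If $\mathcal E_0\le\delta\bar{\mathcal E}$, then on this event it is never stopped, and (c) follows from (16). □

Theorem 4.2(b), Theorem 5.1(b) and method (3) together give the tradeoff.

**Corollary 5.1** *Let $1\le M\le n$ and $C\ge2$. Let $\rho_*$ be the infimum of all $\rho$ for which some smooth oblivious method with memory $M$ is uniformly $(C,\rho)$-convergent. Then*

$$\max\left\{\frac1{2\kappa^2},\ \frac1{12\kappa}\sqrt{\frac Mn}\right\}\le1-\rho_*\le\frac1{\kappa^2}+\frac{c\,C\log(Cn\kappa)}\kappa\sqrt{\frac Mn}.$$

The two regimes meet near $M=n/\kappa^2$. If $(M+1)\log(Cn\kappa)=o(n/\kappa^2)$, Theorem 4.2(a) shows that $1-\rho_*=(1+o(1))(1-\omega)$. If $29n/\kappa^2\le M\le n$, Algorithm 5.1 has a factor strictly smaller than $\omega$.

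## 6 Conclusion

Among regular methods that store the iterate and $o(n)$ numbers, no merit function, direction or line search gives a dimension-independent factor below $\sqrt{1-\kappa^{-2}}$. The family (2) of Pan and Chen already contains a direction that attains this factor with a suitable scaling and a fixed step. For smooth oblivious methods with a bounded uniform prefactor, $M$ stored numbers bring the cost per digit on affine problems to $\min\{\kappa^2,\kappa\sqrt{n/M}\}$, and this is optimal up to one logarithm.

Three points remain unsettled. We do not know whether the logarithm and the linear dependence on $C$ in Theorem 4.2(b) can be removed. That bound has not been proved for methods with adaptive parameters, which are covered only by Theorem 4.1. Finally, for nonlinear $F$ the rate of Algorithm 5.1 has been established only locally.
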